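# Nonlinear Partial Personalization: A Square Root of the Parameters Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many parameters must be personalized in Federated Learning (FL) so that every client nearly fits its data and its fine-tuning problem stays convex. For a model with $d$ parameters, personalizing a block of coordinates or a linear subspace can require a constant fraction of $d$. We construct a nonlinear split that needs only $\widetilde O(\sqrt d)$ personalized parameters at any fixed accuracy, for arbitrary smooth convex losses, and show that the square root is optimal. More generally, if fine-tuning may have condition number $\kappa$, the worst-case number is $d/\kappa+\sqrt d$, up to logarithmic factors in the number of clients. Some error is unavoidable, since an exact fit can require all $d$ parameters even with a nonlinear split. For $\ell_1$-bounded heterogeneity, our split is independent of the data, and stateless clients can use it to train the global parameters.

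## 1 Introduction

Partially personalized FL divides a model into global parameters $\theta$ and private parameters $w$. Mishchenko, Islamov, Gorbunov and Horváth [1] call the problem *overpersonalized* if a single $\theta^*$ lets every client reach its minimal loss by fine-tuning $w$. They show that this property removes the effect of data heterogeneity from several training methods. They also note that it can always be arranged, by making every parameter private [1, Proposition 1].

Let $\ell_m:\mathbb R^d\to\mathbb R$ be the loss of client $m\in\{1,\dots,M\}$. Personalizing $k$ coordinates, or $k$ directions, gives the objectives
$$
f_m(\theta,w)=\ell_m(\theta+\mathbf Vw),\qquad \mathbf V\in\mathbb R^{d\times k}.\qquad\text{(Linear split)}
$$
Such a split preserves convexity, but it needs a large $k$ when the clients' minimizers spread in many directions. Adapters [3] and hypernetworks [4] depend on $w$ nonlinearly. Allowing a shared regularizer as well, we obtain
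$$
f_m(\theta,w)=\ell_m(\theta+\Psi(w))+\rho(w),\qquad \Psi:\mathbb R^k\to\mathbb R^d,\quad \rho\ge0.\qquad\text{(Nonlinear split)}
$$
Now $k=1$ suffices to represent all clients, because a curve can visit all their minimizers. However, a stateless client has to find its place on the curve from scratch in each round. The analysis of local steps in [1, Assumption 3 and Theorem 6] requires $f_m$ to be strongly convex in $w$, and the number of steps is proportional to the condition number. We therefore ask:

> How few parameters can be personalized if the split may be nonlinear, but fine-tuning must remain convex for every client?

### 1.1 Motivation and formulation

Bending a subspace usually destroys convexity, so it is not obvious that nonlinearity helps at all. Here is a case where it does. Let $d=b^2$, and let client $(i,j)$ have the loss $\frac12\|x-e_i\otimes e_j\|^2$. An affine subspace through all minimizers has dimension at least $d-1$. Instead, let $w=(p,q)$ be a pair of probability vectors in $\mathbb R^b$ and put $\Psi(w)=\sqrt p\otimes\sqrt q$. With $\theta=0$ and $\rho=0$, the client's objective is
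$$
1-\sqrt{p_iq_j}.
$$
This function is convex, has minimum zero, and uses $2\sqrt d$ parameters. The example depends on identical Hessians and orthogonal minimizers. We will show that, up to a small error, neither is needed.

We call a pair $(\Psi,\rho)$, common to all clients, a *split with $k$ personalized parameters*. The *excess* of client $m$ at $\theta$ is
$$
\inf_w f_m(\theta,w)-\min_x\ell_m(x). \tag{1}
$$
The regularizer counts toward the excess. Any architecture $x=\Psi(\theta,w)$ takes the above form once $\theta$ is frozen, so our lower bounds hold for any number of global parameters.

### 1.2 Our objective

Let $n=\min\{d,M\}$ and fix a small relative excess. We establish the following.

1. With condition number $\kappa$, about $n/\kappa+\sqrt n$ personalized parameters suffice for all smooth convex losses.
2. No split does better, up to a factor $\log^4M$. Linear splits need order $n$ parameters.
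3. Our split can be used in Fine-tuning Followed by Global Gradient (FFGG), the stateless method of [1].

We first explain why a positive excess must be allowed. For an exact fit, the trivial split of [1] is optimal in the worst case.

**Proposition 1.** *There are $3d+1$ losses of the form $\frac12\|x-a_m\|^2$ on $\mathbb R^d$ with the following property. If, for some split and some $\theta$, every $f_m(\theta,\cdot)$ is convex and attains the value $0$, then $k\ge d$.*

*Proof.* Take the minimizers $0$, $te_i$ and $\pm e_i$ for $i\le d$, where $t=1/(2d)$. Absorb $\theta$ into $\Psi$ and put $u=\frac12\|\Psi\|^2+\rho\ge0$. The clients $\pm e_i$ force $u\mp\Psi_i$ to be convex. The other clients provide points $w_0,\dots,w_d$ with $\Psi(w_0)=0$, $\Psi(w_j)=te_j$ for $j\geq 1$, and $u(w_j)\le t^2/2$ for all $j$.

If $k<d$, Radon's lemma gives a point $w=\sum_jp_jw_j=\sum_jp'_jw_j$, where $p,p'$ are probability vectors with disjoint supports. We may assume $p_0=0$. Then some $i\ge1$ has $p_i\ge1/d$ and $p_i'=0$. Jensen's inequality gives
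$$
u(w)-\Psi_i(w)\le t^2/2-t/d,\qquad u(w)+\Psi_i(w)\le t^2/2.
$$
Adding them yields $2u(w)\le t^2-t/d<0$, a contradiction. ∎

### 1.3 Related work

**Partial personalization.** The convergence results in [1, 2] take the split as given. Closest to our question is the work of Shamsian et al. [4]. They show that the optimal *linear* hypernetwork for isotropic least squares is given by PCA, and they prove generalization bounds for nonlinear hypernetworks. Theorem 2(a) below is a consequence of the PCA description, included for comparison. Sui et al. [5] report strong empirical results with very small per-user codes. To our knowledge, no earlier construction uses $o(n)$ personalized parameters while guaranteeing convexity and small excess for arbitrary smooth convex clients.

**Random subspaces and sketching.** Training in a random linear subspace was studied in [6, 7] and is subject to the bound for linear splits. The sketches of Pilanci and Wainwright [8] compress the data of a constrained least-squares problem and keep its variables. We compress the variables and keep the loss.

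**Convex surrogates.** The dimension needed for convex surrogates of classification losses is studied in [9, 12], and it can drop substantially when consistency is relaxed [10, 11]. In those works, the designer chooses a new convex loss for each label or example. Here each client's own loss must become convex after composition with one shared map and addition of one shared regularizer.

**Lower bounds for convex relaxations.** Feldman, Guzmán and Vempala [13] show that function values of accuracy about $\varepsilon/k$ suffice to minimize a convex function of $k$ variables to accuracy $\varepsilon$. They use algorithms of this kind to rule out convex relaxations. Our Theorem 2(c) is a direct argument at the same $1/k$ scale, using Gibbs measures as in [13, 14]. Our main contribution is the construction that attains this bound.

**Ideas used in the construction.** Adding a back-projected residual to a regularized estimate is the device behind the debiased Lasso [15]. Dominating the curvature of a map by that of a convex function is the idea of a control function for delta-convex maps [16].

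## 2 Theory

**Notation.** Norms are Euclidean for vectors and spectral for matrices unless indicated otherwise. The letter $C$ denotes absolute constants that may change from line to line. A family of $\mu_w$-strongly convex, $L_w$-smooth functions has condition number $\kappa=L_w/\mu_w$. The remaining proofs are in the appendix.

**Assumption 1.** Every $\ell_m$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** We are given $a_1=0,a_2,\dots,a_N\in\mathbb R^d$ with $N\ge3$ and $\|a_j\|\le B$. Let $\mathcal K$ be their convex hull and $n\geq 1$ the dimension of their span. There is a $\theta^*$ such that every $\ell_m$ has a minimizer in $\theta^*+\mathcal K$.

Our bounds depend on $N$ only logarithmically, so this assumption covers the following cases.

**Example 1.** Take any $M\ge2$ clients with minimizers $x_m^*$ within distance $B$ of a point $\theta^*$. The vectors $0$ and $x_m^*-\theta^*$ give $N=M+1$ and $n\le\min\{d,M\}$.

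**Example 2.** Take any population, possibly infinite, with $\|x_m^*-\theta^*\|_1\le B$. The vectors $0$ and $\pm Be_i$ give $N=2d+1$ and $n=d$. They carry no information about the clients' data.

### 2.1 A split with few personalized parameters

Identify the span of $\mathcal K$ with $\mathbb R^n$ and normalize $L=B=1$. Let $\bar{\mathbf S}$ be a $(k+1)\times n$ matrix with independent $\mathcal N(0,1/k)$ entries, and let $\mathbf S$ consist of its first $k$ rows. The construction has a parameter $s\ge1$ and three steps. Appendix A.1 gives the constants and cutoffs.

1. *Decode.* Over probability vectors $\lambda\in\mathbb R^N$, solve
$$
U(w)=\min_\lambda\Big\{\sum_j\lambda_j\log(N\lambda_j)+\frac s2\Big\|w-\mathbf S\sum_j\lambda_ja_j\Big\|^2\Big\}. \tag{2}
$$
With the minimizer $\lambda(w)$, set $x(w)=\sum_j\lambda_j(w)a_j$ and $y(w)=w-\mathbf Sx(w)$.

2. *Add the residual back.* Pad $y$ to a vector $q\in\mathbb R^{k+1}$ of constant length $\sigma$. For small $y$, we take $q=(y,\sqrt{\sigma^2-\|y\|^2})$. Set
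$$
\Psi(w)=x(w)+\bar{\mathbf S}^\top q(w). \tag{3}
$$

3. *Regularize.* Let $\rho$ be an increasing convex function of $U$, plus weight decay.

The reason for step 2 is that, along any line in $w$, the second derivative of $x+\mathbf S^\top y$ equals $(\mathbf I-\mathbf S^\top\mathbf S)\ddot x$. This vector can be long, but it is almost orthogonal to any gradient that does not depend on $\mathbf S$. The gradient at $\Psi(w)$ does depend on $\mathbf S$. Its harmful component turns out to lie along $q$, and keeping $\|q\|$ constant controls that component. What remains is small enough for $\rho$ to absorb.

**Theorem 1.** *There is an absolute constant $A$ such that the following holds. Let $\mathcal K$ be as in Assumption 2, let $\varepsilon,p\in(0,1)$ and $1\le s\le\sqrt n$, and put*
$$
h=\log\frac Np,\qquad k=\Big\lceil \frac{Ah^4}{\varepsilon^2}\cdot\frac ns\Big\rceil .
$$
*Suppose $k\le n$. There is a smooth random split with $k$ personalized parameters, constructed without access to the losses, with these properties.*

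*(i) For every realization, $\operatorname{dist}(\Psi(w),\mathcal K)\le\varepsilon B$ for all $w\in\mathbb R^k$. Moreover, there is a linear map $z\mapsto w_z$ such that, for all $z\in\mathcal K$,*
$$
\|\Psi(w_z)-z\|\le\varepsilon B,\qquad \rho(w_z)\le\varepsilon LB^2 .
$$

*(ii) Let $\ell$ be any fixed convex $L$-smooth function with $\|\nabla\ell(0)\|\le3LB$. With probability at least $1-p$, the function $\ell\circ\Psi+\rho$ is $\mu_w$-strongly convex and $L_w$-smooth on all of $\mathbb R^k$, where $\mu_w=\varepsilon L/4$ and $L_w=CsL$.*

If $k>n$, one can simply personalize the whole span of $\mathcal K$. Applying the theorem to Example 1 answers our question for every finite set of clients.

**Corollary 1.** *Let $M\ge2$ clients satisfy Assumption 1 and have minimizers within distance $B$ of $\theta^*$. Put $n=\min\{d,M\}$. For every $\varepsilon\in(0,1)$ and $\kappa\ge C/\varepsilon$, there is a split with*
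$$
k\le \frac{C\log^4M}{\varepsilon^2}\Big(\frac n{\varepsilon\kappa}+\sqrt n\Big)
$$
*for which the functions $f_m(\theta^*,\cdot)$ have condition number at most $\kappa$ and every client has excess at most $\varepsilon LB^2$.*

### 2.2 Optimality of the square root

The matching lower bounds hold for the simplest losses and assume no regularity of $\Psi$ or $\rho$.

**Theorem 2.** *Let $\ell_m(x)=\frac12\|x-a_m\|^2$ with $\|a_m\|\le1$ and $\sum_ma_m=0$, and put $\mathbf\Sigma=\frac1M\sum_ma_ma_m^\top$. Take any split with $k\ge1$ personalized parameters and any $\theta$. Denote the gain over the best non-personalized model by*
$$
G=\frac1M\sum_m\Big(\ell_m(0)-\inf_wf_m(\theta,w)\Big).
$$

*(a) If $\Psi$ is affine, then $G\le\frac12k\|\mathbf\Sigma\|$.*

*(b) If the functions $f_m(\theta,\cdot)$ have condition number $\kappa$, then $G\le\frac12\kappa k\|\mathbf\Sigma\|$.*

*(c) If the functions $f_m(\theta,\cdot)$ are convex, then $G\le14\,(k^2\|\mathbf\Sigma\|)^{1/4}$.*

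Consider the $2n$ clients with minimizers $\pm e_1,\dots,\pm e_n$, which fit both examples. Here $\|\mathbf\Sigma\|=1/n$, and an average excess of at most $1/4$ means $G\ge1/4$. The three parts then give, respectively,
$$
k\ge \frac n2,\qquad k\ge\frac n{2\kappa},\qquad k\ge\frac{\sqrt n}{C}.
$$
Thus, for each fixed $\varepsilon\le1/4$, Corollary 1 is optimal in $n$ and $\kappa$ up to the factor $\log^4M$.

### 2.3 Training with stateless clients

So far $\theta^*$ was given. Algorithm 1 trains the global parameters without knowing it. It is FFGG with a projection step and a new random split in every round. Stateless clients keep no value of $w$ between rounds, so redrawing the split discards nothing.

> **Algorithm 1: FFGG with a nonlinear split**
>
> **Input:** $\theta^0$, stepsizes $\gamma_\theta,\gamma_w$, number of local steps $\tau$.
>
> For $r=0,1,2,\dots$:
> 1. Select a batch of clients $C^r$. Then draw a fresh split from Theorem 1.
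> 2. Each $m\in C^r$ runs $\tau$ gradient steps of size $\gamma_w$ on $f_m(\theta^r,\cdot)$ from $0$, obtaining $w_m^r$.
> 3. It forms $x_m^r=\theta^r+\Psi(w_m^r)$ and sends $\Delta_m^r=\nabla\ell_m(x_m^r)$.
> 4. The server projects $\theta^r-\frac{\gamma_\theta}{|C^r|}\sum_{m\in C^r}\Delta_m^r$ onto the ball of radius $B$ around $\theta^0$ to get $\theta^{r+1}$.

**Theorem 3 (Informal).** *Let Assumptions 1–2 hold and $\|\theta^0-\theta^*\|\le B$. With $\widetilde O(n/(s\varepsilon^4))$ personalized parameters and $\widetilde O(s/\varepsilon^2)$ local steps, the expected suboptimality of the fine-tuned models, averaged over $R$ rounds, is at most*
$$
\frac{LB^2}{2R}+32\,\varepsilon LB^2 .
$$

Theorem 4 in Appendix B is the precise statement. In Example 2 it applies to any number of clients, and the server trains only $d$ global parameters.

### 2.4 How many parameters to personalize

At fixed accuracy and up to logarithmic factors, the worst case has two regimes.

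1. For $k$ between $\sqrt n$ and $n$, the best condition number is $n/k$. Halving the personalized part doubles the number of local steps in the convergence guarantee.
2. Below $\sqrt n$, no split gives both small excess and convex fine-tuning, whatever the condition number.

## 3 Conclusion

At fixed accuracy, nonlinear splits reduce the number of personalized parameters from $n$ to about $\sqrt n$ without losing convexity, and no further polynomial saving is possible.

Some questions remain open. We have not shown that the powers of $1/\varepsilon$ or of the logarithm are sharp. Convexity holds in $w$ for each fixed $\theta$ with high probability. We do not claim joint convexity or the cocoercivity assumed in [1], and our analysis of FFGG needs neither. Finally, the saving is in the number of parameters. Evaluating $\Psi$ requires solving (2), and it would be useful to have a cheaper map with the same guarantees.

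## A Deferred proofs

### A.1 Proof of Theorem 1

It suffices to treat $L=B=1$. The general split is then $B\Psi(w/B)$ with regularizer $LB^2\rho(w/B)$. Restricting $\ell$ to the span of $\mathcal K$ preserves its assumed properties, so we work in $\mathbb R^n$. In this proof the constants $C$ do not depend on $A$, which is chosen large at the end.

**Parameters.** Put
$$
\eta=\sqrt{\frac hk},\qquad \sigma=4\sqrt{\frac hs},\qquad \Lambda=5\sqrt{\frac nk},\qquad \delta=\Lambda\sigma,\qquad \alpha=\frac{\varepsilon}{\sqrt A\,h^{3/2}} .
$$
Since $h\ge1$, $s\le n/s$ and $k\le n\le N$, we have
$$
\eta\le\eta\sqrt s\le\alpha,\qquad \sigma\le\delta\le20\alpha\le1,\qquad s\le k,\qquad 1\le\Lambda\le5\sqrt N. \tag{4}
$$

**Gaussian facts.** For bounded $T\subset\mathbb R^n$, let $\mathcal W(T)=\mathbb E\sup_{z\in T}\langle Z,z\rangle$ with $Z$ standard Gaussian. We use three standard results [17, 18].

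- *Matrix deviation.* For $t\ge1$, with probability at least $1-2e^{-t^2}$,
$$
\sup_{z\in T}\big|\|\mathbf Sz\|-\|z\|\big|\le \frac C{\sqrt k}\Big(\mathcal W(T)+t\sup_{z\in T}\|z\|\Big).
$$
- *Sudakov–Fernique.* A 1-Lipschitz image of $T$ has width at most $\mathcal W(T)$.
- *Concentration.* A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Also, $\sqrt k\,\|\bar{\mathbf S}\|\le\sqrt{k+1}+\sqrt n+t$ with probability at least $1-e^{-t^2/2}$.

Let $\mathcal K_\pm=\operatorname{conv}\{\pm a_j\}$. Its width is at most $\sqrt{2\log(2N)}\le2\sqrt h$. Taking $t=2$ above, the event
$$
E_0:\qquad \|\bar{\mathbf S}\|\le\Lambda,\qquad \big|\|\mathbf Sz\|-\|z\|\big|\le C\eta\quad\text{for all }z\in\mathcal K_\pm \tag{5}
$$
has probability at least $1/2$. We draw $\bar{\mathbf S}$ conditioned on $E_0$. For large $A$, this ensures $\|\mathbf Sz\|\le2$ on $\mathcal K$. Denote the last row of $\bar{\mathbf S}$ by $\zeta^\top$.

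**The split.** Fix a smooth function $\vartheta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$. Define
$$
\chi(z)=\Big(\vartheta(\|z\|)z,\ \sqrt{1-\vartheta(\|z\|)^2\|z\|^2}\Big).
$$
This maps $\mathbb R^k$ smoothly into the unit sphere of $\mathbb R^{k+1}$. The radicand is at least $7/16$, and $\vartheta(\|z\|)$ varies only where $\frac12\le\|z\|\le\frac34$. Hence the first two derivatives of $\chi$ have operator norms bounded by an absolute constant. Set $q=\sigma\chi(y/\sigma)$ and define $\Psi$ by (2) and (3).

Next fix a smooth convex $\phi_0$ with $\phi_0=0$ on $(-\infty,1]$ and $\phi_0'=1$ on $[2,\infty)$. Set
$$
\phi(t)=\frac{\varepsilon t}{2h}+Ah\,\phi_0\Big(\frac th\Big),\qquad \rho(w)=\phi(U(w))+\frac\varepsilon8\|w\|^2 .
$$
The entropy term in (2) lies in $[0,\log N]$. In particular, $U\ge\frac s2\|y\|^2$ and $\rho\ge0$.

To check smoothness, note that the optimality conditions for (2) read
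$$
\lambda_j=\frac{e^{s\langle y,\mathbf Sa_j\rangle}}{\sum_ie^{s\langle y,\mathbf Sa_i\rangle}},\qquad w=y+\sum_j\lambda_j\mathbf Sa_j. \tag{6}
$$
The resulting map $y\mapsto w$ is the gradient of the strongly convex function $\frac12\|y\|^2+\frac1s\log\sum_je^{s\langle y,\mathbf Sa_j\rangle}$. It is therefore a smooth diffeomorphism of $\mathbb R^k$, and all our maps are smooth in $w$. The envelope theorem gives $\nabla U=sy$.

**Proof of (i).** We have $x(w)\in\mathcal K$ and $\|\Psi(w)-x(w)\|\le\delta\le\varepsilon$.

For $z\in\mathcal K$, take $w_z=\mathbf Sz$. Using weights that represent $z$ in (2) gives $U(w_z)\le h$. Hence $\rho(w_z)\le\varepsilon/2+\varepsilon/2$ and $\|y(w_z)\|\le\sigma$. Write $x=x(w_z)$. Since $y(w_z)=\mathbf S(z-x)$ and $(z-x)/2\in\mathcal K_\pm$, the bounds (4) and (5) give
$$
\|\Psi(w_z)-z\|\le\delta+\sigma+C\eta\le C\alpha\le\varepsilon .
$$

For (ii) we need two lemmas. The first bounds the derivatives of the construction by the curvature of $U$. Dots denote derivatives along a line $w+tv$ with $\|v\|=1$.

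**Lemma 1.** *Let $Q=\ddot U$. On $E_0$, we have $0\le Q\le s$ and*
$$
\|\dot x\|^2\le Q,\qquad \|\ddot\lambda\|_1\le4\sqrt s\,Q,\qquad \|\ddot x\|\le CQ,\qquad \|\dot q\|^2\le \frac{CQ}s,\qquad \|\ddot q\|\le CQ .
$$

*Proof.* Let $\mathsf E$ denote the average over $j$ with weights $\lambda_j$. Put
$$
b_j=\mathbf S(a_j-x),\qquad \xi_j=s\langle\dot y,b_j\rangle,\qquad \omega_j=s\langle\ddot y,b_j\rangle .
$$
Then $\mathsf Eb=0$ and $\|b_j\|\le4$. Differentiating (6) gives $\dot\lambda_j=\lambda_j\xi_j$, $\mathbf S\dot x=\mathsf E[\xi b]$ and $v=\dot y+\mathsf E[\xi b]$. Therefore
$$
Q=s\langle\dot y,v\rangle=s\|\dot y\|^2+\mathsf E\xi^2. \tag{7}
$$
It follows that $s\|\dot y\|^2\le Q\le s\|\dot y\|$, so $0\le Q\le s$. Also, $\|\dot x\|\le\mathsf E|\xi|\le\sqrt Q$.

Next, $\dot\xi_j=\omega_j-s\langle\dot y,\mathbf S\dot x\rangle=\omega_j-\mathsf E\xi^2$. Thus
$$
\ddot\lambda_j=\lambda_j\big(\xi_j^2-\mathsf E\xi^2+\omega_j\big),\qquad -\ddot y=\mathbf S\ddot x=\mathsf E[\xi^2b]+\mathsf E[\omega b].
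$$
Taking the inner product of the second identity with $\ddot y$ gives
$$
\|\ddot y\|^2+\frac1s\mathsf E\omega^2=-\langle\ddot y,\mathsf E[\xi^2b]\rangle\le4Q\|\ddot y\| .
$$
Hence $\|\ddot y\|\le4Q$ and $\mathsf E\omega^2\le4sQ^2$. Consequently $\|\ddot\lambda\|_1\le2Q+2\sqrt s\,Q\le4\sqrt s\,Q$.

Since $\ddot x\in\|\ddot\lambda\|_1\mathcal K_\pm$, the bounds (4) and (5) imply $\|\ddot x\|\le\|\ddot y\|+C\eta\|\ddot\lambda\|_1\le CQ$. Finally, the chain rule gives
$$
\|\dot q\|\le C\|\dot y\|,\qquad \|\ddot q\|\le C\|\ddot y\|+C\|\dot y\|^2/\sigma.
$$
The last two claims follow from (7) and $s\sigma\ge1$. ∎

The second lemma describes how the sketch acts on the gradients of a fixed loss. Let $\mathbf P_q$ be the orthogonal projection onto $q^\perp$, and put
$$
e(x,q)=\nabla\ell(x+\bar{\mathbf S}^\top q)-\nabla\ell(x).
$$
On $E_0$, we have $\|e(x,q)\|\le\delta$ whenever $\|q\|=\sigma$.

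**Lemma 2.** *Let $\ell$ be as in (ii). Conditionally on $E_0$, with probability at least $1-p$, the following hold for all $x\in\mathcal K$, all $j$, and all $q$ with $\|q\|=\sigma$:*
$$
|\langle\nabla\ell(x),(\mathbf I-\mathbf S^\top\mathbf S)a_j\rangle|\le C\eta,\qquad |\langle\nabla\ell(x),\zeta\rangle|\le C\eta,\qquad \|\bar{\mathbf S}\nabla\ell(x)\|\le C, \tag{8}
$$
$$
\|\mathbf P_q\bar{\mathbf S}e(x,q)\|\le C\delta\sqrt h. \tag{9}
$$

*Proof.* We work with the unconditioned matrix and exclude two events of probability at most $p/4$ each. Conditioning on $E_0$ at most doubles their total probability.

The set $\Gamma=\nabla\ell(\mathcal K)$ lies in the ball of radius $4$. By Sudakov–Fernique, $\mathcal W(\Gamma)\le2\sqrt h$. Apply matrix deviation to $T=\Gamma+\mathcal K_\pm$, and concentration to $\sup_{g\in\Gamma}\langle\pm\zeta,g\rangle$, both with $t=C\sqrt h$. Outside an event of probability $p/4$, the matrix $\mathbf S$ preserves norms on $T$ up to $C\eta$, and the second bound in (8) holds. The first bound follows from $4\langle g,a\rangle=\|g+a\|^2-\|g-a\|^2$. The third follows from the second and from $\Gamma\subset T$.

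For (9), first fix $x$ and $q$. The vector $\bar{\mathbf S}^\top q$ determines $e=e(x,q)$ and is independent of the matrix $\mathbf P_q\bar{\mathbf S}$. Given this vector, $\mathbf P_q\bar{\mathbf S}e$ is centered Gaussian with covariance $\|e\|^2\mathbf P_q/k$. Since $\mathbf P_q$ has rank $k$,
$$
\mathbb P\big(\|\mathbf P_q\bar{\mathbf S}e\|>(1+t)\|e\|\big)\le e^{-kt^2/2}. \tag{10}
$$

We now choose nets. By Maurey's sampling argument, averages of $J=\lceil\sigma^{-2}\rceil$ of the vectors $a_j$ form a $\sigma$-net of $\mathcal K$. Indeed, an average of $J$ independent samples with mean $x$ has mean squared error at most $1/J$. Since $J\le k$, this net has at most $e^{kh}$ points. The sphere of radius $\sigma$ has a $(\sigma/\Lambda)$-net with at most $(3\Lambda)^{k+1}\le e^{Ckh}$ points. Take $t=C\sqrt h$ in (10). By a union bound, outside an event of probability $p/4$, the event $E_0$ implies (9) on the product of the nets.

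For arbitrary $(x,q)$, let $(x',q')$ be the nearest net points. On $E_0$,
$$
\|e(x,q)-e(x',q')\|\le2\|x-x'\|+\Lambda\|q-q'\|\le3\sigma,\qquad \|\mathbf P_q-\mathbf P_{q'}\|\le 2/\Lambda .
$$
Since $\|\bar{\mathbf S}e\|\le\Lambda\delta$, the left side of (9) changes by at most $3\Lambda\sigma+2\delta=5\delta$. ∎

**Proof of (ii).** Assume (8) and (9), and fix a point on an arbitrary line. Write $\nabla\ell(\Psi)=g+e$, where $g=\nabla\ell(x)$ and $e=e(x,q)$. We claim that
$$
|\langle\nabla\ell(\Psi),\ddot\Psi\rangle|\le\phi'(U)\,Q. \tag{11}
$$

We start with $e$. Since $\ddot\Psi=\ddot x+\bar{\mathbf S}^\top\ddot q$,
$$
\langle e,\ddot\Psi\rangle=\langle e,\ddot x\rangle+\langle\mathbf P_q\bar{\mathbf S}e,\ddot q\rangle+\frac{\langle e,\bar{\mathbf S}^\top q\rangle\,\langle q,\ddot q\rangle}{\sigma^2}.
$$
Because $\|q\|$ is constant, $\langle q,\ddot q\rangle=-\|\dot q\|^2$. Lemma 1, the bound (9) and $s\sigma^2=16h$ now give
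$$
|\langle e,\ddot\Psi\rangle|\le C\Big(\delta+\delta\sqrt h+\frac{\delta^2}{s\sigma^2}\Big)Q\le C\alpha\sqrt h\,Q. \tag{12}
$$
For $g$ we distinguish two cases.

*Case $\|y\|<\sigma/2$.* Near this point, $q=(y,c)$ for a scalar function $c$. Using $\ddot y=-\mathbf S\ddot x$, we obtain
$$
\ddot\Psi=\sum_j\ddot\lambda_j(\mathbf I-\mathbf S^\top\mathbf S)a_j+\ddot c\,\zeta .
$$
By (8) and Lemma 1, $|\langle g,\ddot\Psi\rangle|\le C\eta\sqrt s\,Q\le C\alpha Q$. Together with (12), this bounds the left side of (11) by $C\varepsilon Q/(\sqrt A\,h)$. For large $A$, this is at most $\frac{\varepsilon}{2h}Q\le\phi'(U)Q$.

*Case $\|y\|\ge\sigma/2$.* Here $U\ge s\sigma^2/8=2h$, so $\phi'(U)\ge A$. Moreover,
$$
|\langle g,\ddot\Psi\rangle|\le\|g\|\|\ddot x\|+\|\bar{\mathbf S}g\|\|\ddot q\|\le CQ.
$$
With (12), this again proves (11) for large $A$.

It remains to deduce the curvature bounds. Along the line, $\ell\circ\Psi$ has a locally Lipschitz derivative. The inequalities $0\le\ell(z')-\ell(z)-\langle\nabla\ell(z),z'-z\rangle\le\frac12\|z'-z\|^2$ show that, almost everywhere,
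$$
0\le(\ell\circ\Psi)''-\langle\nabla\ell(\Psi),\ddot\Psi\rangle\le\|\dot\Psi\|^2 .
$$
Also, $\ddot\rho=\phi'(U)Q+\phi''(U)\dot U^2+\varepsilon/4$. By (11), the function $f=\ell\circ\Psi+\rho$ therefore satisfies
$$
\frac\varepsilon4\le f''\le\|\dot\Psi\|^2+2\phi'(U)Q+\phi''(U)\dot U^2+\frac\varepsilon4
$$
almost everywhere on every line. The first three terms on the right are bounded as follows.

- Since $\Lambda^2/s=\delta^2/(16h)\le1$, Lemma 1 gives $\|\dot\Psi\|^2\le CQ\le Cs$.
- We have $\phi'(U)Q\le(A+1)s$.
- The factor $\phi''(U)$ is at most $CA/h$ and vanishes unless $U\le2h$. In that range, $\dot U^2\le s^2\|y\|^2\le4sh$.

Thus $\varepsilon/4\le f''\le CAs$. Since $A$ is an absolute constant, (ii) follows. ∎

### A.2 Proof of Corollary 1

Use the vectors of Example 1, and let $n'\le n$ be the dimension of their span. The case $n'=0$ is trivial. Otherwise, consider Theorem 1 with accuracy $\varepsilon/2$, failure probability $p=1/(2M)$, and $s=\min\{\sqrt{n'},\varepsilon\kappa/C\}\ge1$. The resulting $k$ satisfies the stated bound.

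If $k>n'$, let $\Psi$ be a linear isometry from $\mathbb R^{n'}$ onto the span, and put $\rho(w)=\frac{\varepsilon L}2\|w\|^2$. The excess is at most $\varepsilon LB^2/2$, and the condition number is at most $1+1/\varepsilon\le\kappa$.

If $k\le n'$, apply part (ii) to each $\ell_m(\theta^*+\cdot)$, whose gradient at $0$ has norm at most $LB$. By a union bound, some realization gives condition number at most $\kappa$ for all clients. Part (i) with $z=x_m^*-\theta^*$ bounds each excess by $(\varepsilon^2/8+\varepsilon/2)LB^2\le\varepsilon LB^2$. ∎

### A.3 Proof of Theorem 2

Absorb $\theta$ into $\Psi$, and write $\mathbb E_m$ for the average over clients. Put
$$
u=\tfrac12\|\Psi\|^2+\rho,\qquad \psi_m=\langle a_m,\Psi\rangle,\qquad g_m=f_m(\theta,\cdot)-\ell_m(0)=u-\psi_m .
$$
Then $G=-\mathbb E_m\inf g_m$. At every $w$,
$$
\mathbb E_mg_m=u\ge0,\qquad \mathbb E_m\psi_m^2\le2\|\mathbf\Sigma\|\,u. \tag{13}
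$$
We may assume $\mathbf\Sigma\ne0$, since otherwise $G\le0$.

**(a)** The image of $\Psi$ is $b+V$ for a subspace $V$ of dimension at most $k$ and some $b\perp V$. Let $\mathbf\Pi$ be the orthogonal projection onto $V$. Since $\mathbb E_ma_m=0$,
$$
\mathbb E_m\inf_wf_m\ge\tfrac12\mathbb E_m\|(\mathbf I-\mathbf\Pi)a_m-b\|^2\ge\tfrac12\mathbb E_m\|(\mathbf I-\mathbf\Pi)a_m\|^2.
$$
Hence $G\le\frac12\operatorname{tr}(\mathbf\Pi\mathbf\Sigma)\le\frac12k\|\mathbf\Sigma\|$.

**(b)** Let $Z$ be standard Gaussian in $\mathbb R^k$. Set $\nu^2=\|\mathbf\Sigma\|/\mu_w$ and $\hat g_m(w)=\mathbb E_Z\,g_m(w+\nu Z)$. Each $\hat g_m$ is $\mu_w$-strongly convex, and $\hat g_m\le g_m+L_wk\nu^2/2$.

Let $\bar w$ minimize $\hat u=\mathbb E_m\hat g_m$. Gaussian integration by parts gives
$$
\nabla\hat g_m(\bar w)=\nabla(\hat g_m-\hat u)(\bar w)=-\nu^{-1}\,\mathbb E_Z[\psi_m(\bar w+\nu Z)Z].
$$
By Cauchy–Schwarz in each unit direction, the squared norm of this vector is at most $\nu^{-2}\mathbb E_Z\psi_m(\bar w+\nu Z)^2$. So (13) gives $\mathbb E_m\|\nabla\hat g_m(\bar w)\|^2\le2\mu_w\hat u(\bar w)$. Strong convexity then yields
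$$
\mathbb E_m\min\hat g_m\ge\hat u(\bar w)-\frac{\mathbb E_m\|\nabla\hat g_m(\bar w)\|^2}{2\mu_w}\ge0 .
$$
Therefore $G\le L_wk\nu^2/2=\frac12\kappa k\|\mathbf\Sigma\|$.

**(c)** Choose any points $w_m$ such that $\gamma=-\mathbb E_mg_m(w_m)>0$. It suffices to bound $\gamma$. Note that $\gamma\le1/2$, and that $u$ is convex by (13).

Let $I=\{m:g_m(w_m)<0\}$. For $m\in I$, we have $u(w_m)<\psi_m(w_m)\le\sqrt{2u(w_m)}$. Hence $0\le u\le2$ on $P=\operatorname{conv}\{w_m:m\in I\}$. Let $k'\le k$ be the dimension of $P$, and put
$$
\beta=\frac{4k}\gamma,\qquad t=\frac\gamma{16k}.
$$
Let $W$ have density $\pi\propto e^{-\beta u}$ with respect to $k'$-dimensional volume on $P$. If $k'=0$, this is a point mass.

Fix $m\in I$ and set $W'=(1-t)W+tw_m\in P$. Its density $\pi'$ satisfies
$$
\frac{\pi'(W')}{\pi(W')}=(1-t)^{-k'}e^{\beta(u(W')-u(W))}. \tag{14}
$$
We use (14) twice, together with $(1-t)^{-k'}\le e^{2kt}$. First, convexity gives $u(W')\le u(W)+2t$, so the ratio is at most $e^{2kt+2\beta t}\le e^{9/16}<2$. Thus $\mathbb E|\psi_m(W')|\le2\,\mathbb E|\psi_m(W)|$. Second, the expected logarithm of the ratio is a relative entropy, so it is nonnegative. This gives
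$$
\mathbb Eu(W)-\mathbb Eu(W')\le\frac{2kt}\beta=\frac{t\gamma}2.
$$

Convexity of $g_m$ and $u\ge0$ now imply
$$
-t\,g_m(w_m)\le(1-t)\,\mathbb Eg_m(W)-\mathbb Eg_m(W')\le\frac{t\gamma}2+3\,\mathbb E|\psi_m(W)|.
$$
The resulting bound also holds for $m\notin I$, where its left side is nonpositive. By (13), $\mathbb E_m|\psi_m|\le2\|\mathbf\Sigma\|^{1/2}$ on $P$. Averaging over clients gives $t\gamma/2\le6\|\mathbf\Sigma\|^{1/2}$, that is, $\gamma^2\le192\,k\|\mathbf\Sigma\|^{1/2}$. ∎

## B Algorithm 1 with inexact fine-tuning

**Theorem 4.** *Let Assumptions 1–2 hold, and let $\|\theta^0-\theta^*\|\le B$, $\varepsilon\in(0,1)$ and $1\le s\le\sqrt n$. Suppose that*
$$
k=\Big\lceil\frac{A\log^4(N/\varepsilon)}{\varepsilon^4}\cdot\frac ns\Big\rceil\le n.
$$
*Run Algorithm 1 with the split of Theorem 1 for accuracy $\varepsilon^2$ and failure probability $\varepsilon$, so that $\mu_w=\varepsilon^2L/4$ and $L_w=CsL$. Take $\gamma_\theta=1/L$, $\gamma_w=1/L_w$ and $\tau\ge\frac{L_w}{\mu_w}\log\frac9{\varepsilon^2}$. Then*
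$$
\frac1R\sum_{r<R}\mathbb E\Big[\frac1{|C^r|}\sum_{m\in C^r}\big(\ell_m(x_m^r)-\min\ell_m\big)\Big]\le\frac{LB^2}{2R}+32\,\varepsilon LB^2 .
$$

*Proof.* Normalize $L=B=1$. Condition on the past and on $C^r$, and fix $m\in C^r$. Let $\theta^*+z_m$ minimize $\ell_m$, with $z_m\in\mathcal K$. The function $\ell=\ell_m(\theta^r+\cdot)$ has the minimizer $v^*=\theta^*+z_m-\theta^r$, and $\|v^*\|\le3$. Therefore $\|\nabla\ell(0)\|\le3$, and $\|\nabla\ell\|\le5$ on the ball of radius $2$. By Theorem 1(i), this ball contains the image of $\Psi$. Write $f=\ell\circ\Psi+\rho$, $v=\Psi(w_m^r)$ and $\Delta=\Delta_m^r=\nabla\ell(v)$.

Suppose first that the event in Theorem 1(ii) holds. Part (i) with $z=0$ gives $f(0)-\min f\le\frac12(3+\varepsilon^2)^2+\varepsilon^2\le9$. Each gradient step contracts this gap by the factor $1-\mu_w/L_w$, so $f(w_m^r)\le\min f+\varepsilon^2$. For every $z\in\mathcal K$, it follows that
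$$
\ell(v)\le f(w_z)+\varepsilon^2\le\ell(z)+7\varepsilon^2 .
$$
The point $v+\varepsilon(z_m-v)$ lies within $\varepsilon^2$ of $\mathcal K$, and $\|z_m-v\|\le3$. Hence
$$
\ell(v)\le\ell\big(v+\varepsilon(z_m-v)\big)+12\varepsilon^2\le\ell(v)+\varepsilon\langle\Delta,z_m-v\rangle+17\varepsilon^2 ,
$$
which gives $\langle\Delta,v-z_m\rangle\le17\varepsilon$.

On the complementary event, which has probability at most $\varepsilon$, the same inner product is at most $15$. Its conditional expectation is therefore at most $32\varepsilon$.

Convexity and smoothness give $\langle\Delta,v-v^*\rangle\ge\ell(v)-\min\ell+\frac12\|\Delta\|^2$. Since $\theta^r-\theta^*=(v-v^*)-(v-z_m)$, we obtain, in conditional expectation,
$$
\mathbb E\langle\Delta_m^r,\theta^r-\theta^*\rangle\ge\mathbb E\Big[\ell_m(x_m^r)-\min\ell_m+\tfrac12\|\Delta_m^r\|^2\Big]-32\varepsilon. \tag{15}
$$
The server projects onto a convex set containing $\theta^*$. By Jensen's inequality,
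$$
\|\theta^{r+1}-\theta^*\|^2\le\|\theta^r-\theta^*\|^2-\frac1{|C^r|}\sum_{m\in C^r}\Big(2\langle\Delta_m^r,\theta^r-\theta^*\rangle-\|\Delta_m^r\|^2\Big).
$$
Take expectations, substitute (15), sum over $r<R$, and divide by $2R$. ∎
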